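# Gaussian equivalence of upper spacings beyond the optimal sample fraction

Claude

*Autonomous unpublished manuscript*

We consider distributions whose von Mises function is uniformly Lipschitz and converges to the extreme-value index γ within a given envelope, with γ in a compact set. Whenever $k\to\infty$ and $k/n\to0$, the spacings of the $k$ largest observations are asymptotically equivalent, in Le Cam's sense, to an explicit Gaussian experiment, even if the bias dominates. For $\gamma\ne-1/2$ the noise can be taken to depend on γ alone if and only if the integral of the squared envelope over $[\log(n/k),\log n]$ tends to zero. For $\gamma=0$, which includes logarithms of heavy-tailed data, this noise is white, and a similar criterion decides whether the exponential regression model holds in total variation.

*2020 Mathematics Subject Classification:* 62G32, 62B15, 62G30
*Key Words & Phrases:* extreme-value index, sample fraction, asymptotic equivalence, exponential regression, white noise

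## 1. Introduction

Let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics of an i.i.d. sample from $F$, and put
$$V(s):=F^{\leftarrow}(1-e^{-s}),\qquad g:=V''/V'.$$
If the von Mises function $g$ has a limit γ, then $F$ is in the domain of attraction with extreme-value index γ. Location invariant estimators of γ, such as that of Pickands, are functions of the spacings
$$D_i:=X_{(n-i+1,n)}-X_{(n-i,n)},\qquad 1\le i<k. \tag{1.1}$$
Hill's estimator and the moment estimator use the spacings of $\log X$. For these, $V$ is replaced by $R:=\log V$ and $g$ by $R''/R'$, which tends to zero when $\gamma\ge0$. Throughout, $k=k(n)\to\infty$ and $k/n\to0$.

De Haan and Dekkers (1989) determined the $k$ that minimizes the asymptotic mean squared error and found two cases. If the bias varies slowly, as for the normal distribution, it dominates the standard deviation at the optimum. If it decays like a power, as for the Cauchy distribution, the two are comparable, but estimating the bias calls for a much larger $k$. They point out a resemblance to density estimation. In both cases one is led to values of $k$ at which the bias dominates. What any method can achieve there is determined by the statistical experiment generated by (1.1). Our aim is to identify this experiment.

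The known descriptions are local. Approximation in total variation by a generalized Pareto model requires a negligible bias; see Reiss (1989) and, for local asymptotic normality, Falk (1995). The closest result is that of Drees (2001), who showed that local experiments around a Pareto law converge weakly to a white noise model. Sasaki and Wang (2024) and Zhou (2026) build on this model. For larger $k$ it is customary to treat the log-spacings as independent exponentials with varying means (Feuerverger and Hall (1999), Beirlant et al. (1999)). Beirlant et al. (2002) bound the pathwise error of this exponential regression model, but such bounds do not control arbitrary procedures. Counterparts of white noise theorems on adaptation have been proved one at a time (Carpentier and Kim (2014, 2015)).

For regression and density estimation there are global equivalence theorems (Brown and Low (1996), Nussbaum (1996), Grama and Nussbaum (1998)). They do not apply here: the spacings are dependent, the observed range moves with $F$, and the likelihood is irregular for $\gamma\le-1/2$.

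Fix a compact set $I\subset\mathbb R$, numbers $s_0,\kappa>0$, and a positive non-increasing function $B$ tending to zero. Let $\mathcal F$ consist of all $F$ for which $V$ is twice differentiable on $[s_0,\infty)$, $V'>0$, and for some $\gamma\in I$
$$|g(s)-\gamma|\le B(s),\qquad |g(s)-g(s')|\le\kappa|s-s'|\qquad(s,s'\ge s_0). \tag{1.2}$$
No regular variation of the bias is assumed.

Two sequences of experiments indexed by $\mathcal F$ are *asymptotically equivalent* if each can be turned into the other by randomizations not depending on $F$, with an error in total variation that tends to zero uniformly on $\mathcal F$. Every procedure in one then has a counterpart in the other with the same risk function up to $o(1)$, for all uniformly bounded losses. This includes data-driven choices of $k$, bias corrections and confidence intervals.

Let $\mathcal S_n$ be the experiment (1.1). Let $\mathcal G_n$ be the experiment of observing, for $1\le t\le k$,
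$$dY(t)=\log V'\Big(\log\frac nt\Big)dt+dW(t)-\Big\{1+g\Big(\log\frac nt\Big)\Big\}\frac{W(t)}t\,dt, \tag{1.3}$$
where $Y(1)=0$ and $W$ is a standard Brownian motion on $[0,\infty)$. Let $\mathcal G_n^0$ be the same experiment with $g$ replaced by γ in the last term. For $\gamma=0$ its noise is white.

For $F\in\mathcal F$ with $\gamma=0$ we find exactly the sequences $k$ for which the exponential regression model holds in total variation (Section 2). The main result is that $\mathcal S_n$ and $\mathcal G_n$ are asymptotically equivalent for every $I$ and every intermediate sequence $k$. If $-1/2\notin I$, one may pass to $\mathcal G_n^0$ if and only if
$$\int_{\log(n/k)}^{\log n}B^2(s)\,ds\to0. \tag{1.4}$$
Under (1.4), inference from spacings in the irregular range $\gamma<-1/2$ is a mirror image of that in the regular range (Section 3). Section 4 treats the normal, Cauchy and lognormal distributions.

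## 2. Admissible choice of k (exponential regression)

### 2.a. *A reduction*

Below, $n$ is large, $C$ denotes various constants, and bounds are uniform in $F$. We write $\|\cdot\|$ for total variation distance and $\|\cdot\|_p$ for $L^p$ norms.

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process. The $k$ smallest of $n$ uniform variables, multiplied by $n$, differ from $(\Gamma_1,\dots,\Gamma_k)$ by $o(1)$ in total variation. Indeed, the two vectors have the same law given the last coordinate, and after the standardization $(x-k)/\sqrt k$ both last coordinates have densities tending to the normal one. So we may take
$$X_{(n-i+1,n)}=-Q(\Gamma_i),\qquad Q(t):=-V(\log(n/t)).$$
Since $P(\Gamma_k>2k)\to0$, we may also redefine $V$ to the left of $\log(n/2k)$ so that $g$ stays constant there. Put
$$\ell:=\log Q',\qquad\theta(t):=1+g(\log(n/t)),\qquad\varepsilon_n:=B(\log(n/2k))\to0.$$
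Then on $(0,\infty)$
$$\ell'(t)=-\theta(t)/t,\qquad|\theta(t)-1-\gamma|\le\varepsilon_n,\qquad|\ell''(t)|\le Ct^{-2}\ \text{ a.e.} \tag{2.1}$$

### 2.b. *The criterion*

THEOREM 2.1. *Let $I=\{0\}$ and let $F\in\mathcal F$, possibly depending on $n$. The total variation distance between $(iD_i)_{i<k}$ and a vector of independent exponential variables with means $V'(\log(n/i))$ tends to zero if and only if*
$$\int_{\log(n/k)}^{\log n}g^2(s)\,ds\to0. \tag{2.2}$$

REMARK. For fixed $F$ the model is therefore valid for all intermediate sequences if and only if $g$ is square integrable at infinity. For log-spacings the function concerned is $R''/R'$, on which de Haan and Dekkers impose their third order condition.

PROOF. Put $s_i:=\log(n/i)$, $g_i:=g(s_i)$ and $J_n:=\sum_{i<k}g_i^2/i$. By (1.2), $J_n$ differs from the integral in (2.2) by $O(\varepsilon_n)$.

The variables $E_i:=i\log(\Gamma_{i+1}/\Gamma_i)$ are standard exponential, and $E_i$ is independent of $\mathcal A_i:=\sigma(\Gamma_j,\,j>i)$. The variables $\xi_i:=\log(i/\Gamma_{i+1})$ satisfy $Ee^{|\xi_i|}\le3$ and $\|\xi_i\|_p\le C_pi^{-1/2}$. We have
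$$Z_i:=\frac{iD_i}{V'(s_i)}=\int_0^{E_i}e^{d_i(x)}dx,\qquad d_i(x):=\log\frac{V'(s_i+\xi_i+x/i)}{V'(s_i)},$$
where
$$|d_i(x)|\le\varepsilon_n|\xi_i+x/i|,\qquad|d_i(x)-g_i(\xi_i+x/i)|\le\kappa(\xi_i+x/i)^2. \tag{2.3}$$
The first bound in (2.3) controls all exponential factors below.

Given $\mathcal A_i$, the Kullback–Leibler divergence of the law of $Z_i$ from the standard exponential law is $\int_0^\infty(e^{d_i}-1-d_i)e^{-x}dx$. By the chain rule and (2.3), the divergence of the whole vector is at most
$$C\sum_{i<k}\min\{\varepsilon_n^2/i,\ g_i^2/i+i^{-2}\}\le C(J_n+\varepsilon_n).$$
Pinsker's inequality gives sufficiency.

Now suppose that $J_n\ge c>0$ along a subsequence. Deleting coordinates does not increase the distance, so we may lower $k$ until $J_n\to c$. Consider
$$T:=\sum_{i<k}g_i\zeta_i(Z_i-1),\qquad\zeta_i:=\sum_{i<j<k}\frac{Z_j-1}j.$$
If the $Z_i$ were independent standard exponentials, we would have $ET=0$ and $ET^2\le J_n$. Under the true law, (2.3) gives $\|Z_j-E_j\|_4\le C\varepsilon_nj^{-1/2}$ and, with errors measured in $L^4$,
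$$\zeta_i=\sum_{i<j<k}\frac{E_j-1}j+O(\varepsilon_ni^{-1/2}),\qquad E(Z_i-1\mid\mathcal A_i)=g_i\xi_i+O(i^{-1}).$$
Since $\xi_i=\log(i/\Gamma_k)+\sum_{i<j<k}E_j/j$, it follows that
$$ET=\sum_{i<k}g_i^2\sum_{i<j<k}j^{-2}+o(1)\to c.$$
The predictable part of $T$ has $L^2$ norm $O(J_n+\varepsilon_n)$, and the martingale part has $L^2$ norm $O(J_n^{1/2})$. So $T$ has bounded second moments under both laws, while its two means stay apart. The total variation distance cannot tend to zero. ∎

## 3. Admissible choice of k (Gaussian model)

### 3.a. *Arbitrary intermediate sequences*

THEOREM 3.1. *For the class (1.2) and any $k\to\infty$ with $k/n\to0$, the experiments $\mathcal S_n$ and $\mathcal G_n$ are asymptotically equivalent. If $I\subset(-1/2,\infty)$, then the $k$ largest observations themselves are asymptotically equivalent to $\mathcal G_n$ supplemented by the observation*
$$V\Big(\log\frac nk\Big)-V'\Big(\log\frac nk\Big)\frac{W(k)}k. \tag{3.1}$$

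REMARK. The reduction of the data is explicit. Add up the spacings in blocks, of length about $i^{3/5}$ at rank $i$, and take logarithms. These statistics of Pickands type turn out to be asymptotically sufficient and jointly normal in total variation. Grouping and then refilling the groups is a standard device, cf. Brown and Low (1996) and Carter (2002). The difficulties here are the dependence between the blocks and the few largest observations, which are never normal.

After subtracting the known drift $\log t$, we write (1.3) as
$$dY=(\ell+\ell'W)\,dt+dW.$$
The proof consists of three lemmas. The first rests on the finite-dimensional case of the change of variables formula of Ramer (1974).

For a partition $1\le a_0<\dots<a_N\le k$, let $\bar Y_j$ be the mean slope of $Y$ on $[a_{j-1},a_j]$. A *smooth functional* is a $C^1$ function ρ of finitely many Wiener integrals $\int h\,dW$ with orthonormal integrands. Put $[\rho]^2:=E\rho^2+\sup|\nabla\rho|^2$.

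LEMMA 3.2. *Let $\delta=1/10$. If $-1/2\notin I$, then $\delta=0$ is also allowed.*

(i) *For smooth functionals $\rho_j$, the laws of $(\bar Y_j+\rho_j)_j$ and $(\bar Y_j)_j$ differ in total variation by at most $C\{\sum_j(a_j-a_{j-1})a_j^\delta[\rho_j]^2\}^{1/2}$.*

(ii) *If φ is a piecewise continuous process that depends affinely on $W$, the laws of $Y+\int_1^\cdot\varphi$ and $Y$ differ by at most $C\{\int_1^kt^\delta E\varphi^2(t)\,dt\}^{1/2}$.*

(iii) *If $I\subset(-1/2,\infty)$, both bounds hold jointly with $W(k)$. In* (i) *one may also perturb $W(k)$ by a smooth functional $\rho_0$, on adding $[\rho_0]^2/k$ to the sum.*

PROOF. Let $x$ be standard normal in $\mathbb R^d$, and let $K:\mathbb R^d\to\mathbb R^d$ be $C^1$ with Hilbert–Schmidt norm $|DK|\le1/2$ everywhere. Then $x\mapsto x+K(x)$ is a diffeomorphism. The divergence of the law of $x+K(x)$ from that of $x$ equals
$$E\{\tfrac12|K|^2+\langle x,K\rangle-\log\det(\mathrm{Id}+DK)\}\le E|K|^2+E|DK|^2, \tag{3.2}$$
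because $E\langle x,K\rangle=E\operatorname{tr}DK$ and $|\operatorname{tr}A-\log\det(\mathrm{Id}+A)|\le|A|^2$ for $|A|\le1/2$.

Next we construct a linear map $\varphi\mapsto w$ with $w(0)=0$ and
$$w'-\theta w/t=\varphi\ \text{ on }[1,k],\qquad\int_0^kw'^2\le C\int_1^kt^\delta\varphi^2. \tag{3.3}$$
Let $G:=e^{-\ell}$, so that $G'=\theta G/t$. We use Hardy's inequalities: the operators
$$f\mapsto t^{b-1}\int_0^tv^{-b}f(v)\,dv\quad(b<\tfrac12),\qquad f\mapsto t^{b-1}\int_t^\infty v^{-b}f(v)\,dv\quad(b>\tfrac12)$$
have norm $|b-1/2|^{-1}$ on $L^2(0,\infty)$.

If $\theta\le\theta_+<1/2$, take $w(t):=G(t)\int_1^t\varphi/G$ for $t\ge1$, and $w:=0$ on $[0,1]$. The first inequality bounds $\|w/t\|_2$, and (3.3) follows.

If $\theta\ge\theta_->(1-\delta)/2$, take $w(t):=-G(t)\int_t^k\varphi/G$ for $t\ge1$, and $w$ linear on $[0,1]$. The second inequality, with $b=\theta_-+\delta/2$, bounds the norm of $t^{\delta/2}w/t$ on $[1,k]$. Cauchy–Schwarz bounds $w(1)$. Again (3.3) follows.

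For $\delta=1/10$ use the first choice when $\gamma\le-0.52$ and the second otherwise. For $\delta=0$ divide at $-1/2$. By (2.1) the constants are uniform.

Now take $\varphi:=\rho_j$ on $(a_{j-1},a_j]$ and $\varphi:=0$ elsewhere. Replacing $W$ by $W+w$ adds exactly $\rho_j$ to $\bar Y_j$. Only a finite-dimensional subspace of $L^2(0,k)$ is involved, so (3.2) applies with $K=w'$. By (3.3), applied to φ and to its partial derivatives, $E|K|^2+\sup|DK|^2$ is at most $C$ times the sum in (i). This proves (i) when the sum is small. Otherwise (i) is trivial.

For (ii), let $\rho_j$ be the average of φ over the $j$th interval, so that $|\nabla\rho_j|^2=\operatorname{Var}\rho_j$, and refine the partition. For (iii), the second choice has $w(k)=0$. To perturb $W(k)$, add $\rho_0G/G(k)$ to $w$. This leaves $Y$ unchanged, and $\int_0^k(G'/G(k))^2\le C/k$. ∎

Let $\mathcal S_{n,m}$ consist of the spacings $D_i$ with $m\le i<k$, and $\mathcal G_{n,m}$ of the increments of $Y$ on $[m,k]$. For the second assertion of the theorem, the experiments in the next two lemmas are supplemented by $Q(\Gamma_k)$ and $Q(k)+Q'(k)W(k)$ respectively.

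LEMMA 3.3. *Each of $\mathcal S_{n,m}$ and $\mathcal G_{n,m}$ can be obtained from the other with a uniform error that tends to zero as first $n\to\infty$ and then $m\to\infty$.*

PROOF. Call such errors negligible. Choose integers $m=t_0<\dots<t_N=k$ such that $r_j:=t_j-t_{j-1}$ lies between $t_{j-1}^{3/5}$ and $3t_{j-1}^{3/5}$. Within block $j$ write $t=t_{j-1}$, $r=r_j$ and $\lambda_j:=\ell'(t)$, and let $c_j$ be the midpoint. Sums of the form $\sum_jrt^{-a}(\log t)^b$ with $a>1$ are negligible.

*The block sums.* The sample provides
$$L_j:=\log\frac{Q(\Gamma_{t_j})-Q(\Gamma_{t_{j-1}})}{r_j}.$$
On the Gaussian side define, for $x$ in block $j$,
$$d\tilde Y(x):=\{\ell(t)+\lambda_j(x-t+W(t))\}dx+dW(x).$$
By (2.1) the drifts of $\tilde Y$ and $Y$ differ by an affine process φ with
$$E\varphi^2\le C(r^4t^{-4}+r^2t^{-3}+rt^{-2})\le Ct^{-7/5}.$$
By Lemma 3.2(ii) we may replace $Y$ by $\tilde Y$. With $u:=W(t)/\sqrt t$ and $v:=(W(t+r)-W(t))/\sqrt r$, its mean slope on block $j$ is
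$$\tilde L_j=\ell(t)+\lambda_j(r/2+\sqrt t\,u)+v/\sqrt r.$$

The divergence of the gamma law with shape $r$ from $N(r,r)$ is the difference of their entropies, which is $O(1/r)$ by Stirling's formula. Since $1/m+\sum1/r_j$ is negligible, we may replace $(\Gamma_{t_j})_j$ by $(t_j+W(t_j))_j$. Then
$$L_j=\log\Big(1+\frac v{\sqrt r}\Big)+\log\int_0^1\exp\ell\big(t+\sqrt t\,u+z(r+\sqrt r\,v)\big)\,dz.$$
Except with negligible probability,
$$|u|,|v|\le\log t\quad\text{in every block.} \tag{3.4}$$
On the larger square $|u|,|v|\le2\log t$, (2.1) gives
$$|L_j-\tilde L_j|\le C\Big(\frac{\log^2t}r+\frac{r^2}{t^2}+\frac{\sqrt r\log t}t\Big),$$
$$|\partial_u(L_j-\tilde L_j)|\le\frac{Cr}{t^{3/2}},\qquad|\partial_v(L_j-\tilde L_j)|\le C\Big(\frac{\log t}r+\frac{\sqrt r}t\Big).$$
Multiply $L_j-\tilde L_j$ by a smooth cut-off that equals one on (3.4) and vanishes outside the larger square, and add $\tilde L_j-\bar Y_j$. The resulting functional satisfies $[\rho_j]^2\le Ct^{-6/5}\log^4t$. As $6/5-1/10>1$, Lemma 3.2(i) shows that the laws of $L$, $\bar Y$ and $\tilde L$ differ negligibly.

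For the supplementary observation use part (iii) with
$$\rho_0=\frac{Q(k+W(k))-Q(k)}{Q'(k)}-W(k),$$
cut off in the same way. Then $[\rho_0]\le C\log^2k$.

*The slopes.* For each $j$ choose a block $j'$ with $t^{17/20}\le|c_{j'}-c_j|\le2t^{17/20}$, and put
$$\hat\lambda_j:=\frac{\tilde L_{j'}-\tilde L_j}{c_{j'}-c_j}.$$
Since $\|\tilde L_j-\ell(c_j)\|_2\le Ct^{-3/10}$, (2.1) yields $\|\hat\lambda_j-\lambda_j\|_2\le Ct^{-23/20}$. Hence
$$\sum_jr_j^3(\hat\lambda_j-\lambda_j)^2 \tag{3.5}$$
has mean at most $C\sum_jrt^{-11/10}$ and is negligible in probability. By the previous step, the same holds when $\hat\lambda_j$ is computed from $L$.

*Refilling the blocks.* Given $(W(t_j))_j$, the increments of $\tilde Y$ on block $j$ consist of the drift $\tilde L_j+\lambda_j(x-c_j)$ and an independent Brownian bridge. Simulating them with $\hat\lambda_j$ in place of $\lambda_j$ costs a conditional divergence of $1/24$ times (3.5).

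Given $(\Gamma_{t_j})_j$, the $r-1$ Poisson points inside block $j$ are, apart from their order, independent and uniform. Consider the relative position $z\in[0,1]$ of the image under $Q$ of such a point $x$. Its density is proportional to $e^{-\ell(x)}$, and $z$ differs from the relative position of $x$ by $O(r/t)$. So, on the event corresponding to (3.4), the log-density of $z$ is
$$\text{const}-\lambda_jrz+O\big(r^2t^{-2}+\sqrt r\,t^{-1}\log t\big).$$
Simulate the positions from the density proportional to $\exp(-\hat\lambda_jrz)$. Two densities whose log-ratio has oscillation η have squared Hellinger distance $O(\eta^2)$. The total conditional squared Hellinger distance is therefore at most $C$ times (3.5), plus $C\sum_jrt^{-7/5}\log^2t$. The positions and $L$ determine all spacings of rank at least $m$.

Thus each experiment can be recovered from its block statistics, whose laws differ negligibly. ∎

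LEMMA 3.4. *For fixed $m\ge2$, $\mathcal S_n$ is asymptotically equivalent to $\mathcal S_{n,m}$, and $\mathcal G_n$ to $\mathcal G_{n,m}$.*

PROOF. We treat both models together. For fixed $p>m$ split the data into parts $H_1,H_2,H_3$, belonging to the ranks or times in $[1,m)$, $[m,p)$ and $[p,k]$. A supplementary observation is put in $H_3$. We have to simulate $H_1$ from $(H_2,H_3)$. Let Σ denote $\Gamma_m$ or $W(m)$. Given Σ, the part $H_1$ is independent of $(H_2,H_3)$.

Put $\sigma:=e^{\ell(1)}$. The *power model* with parameter $\vartheta=(\sigma,\gamma)$ is the one with $\ell(t)=\log\sigma-(1+\gamma)\log t$. Our randomization will commute with changes of scale. By compactness it therefore suffices to consider sequences $F_n$ with $\sigma=1$ and $\gamma_n\to\gamma_0$. Write $\vartheta_0:=(1,\gamma_0)$.

*Continuity.* Let $a\in\{1,m\}$. The density of $(\Gamma_m,D_a,\dots,D_{p-1})$ is
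$$\frac{x_a^{a-1}e^{-x_p}}{(a-1)!}\prod_{a\le i\le p,\ i\ne m}e^{-\ell(x_i)}, \tag{3.6}$$
where $x_m$ is the value of $\Gamma_m$ and $Q(x_{i+1})-Q(x_i)=D_i$. It is zero if these equations have no solution.

In the Gaussian model, let $f_a$ be the $N(0,a)$ density and $\mu:=\ell+\ell'W$. By Girsanov's theorem and Itô's formula, $W(a)$ and the increments of $Y$ on $[a,p]$ have the density
$$f_a(W(a))\exp\Big\{\big[\ell W+\tfrac12\ell'W^2-\tfrac12\ell\big]_a^p+\int_a^p\big(\tfrac12\mu^2-\ell'W-\tfrac12\ell''W^2\big)dt\Big\} \tag{3.7}$$
with respect to the product of Lebesgue and Wiener measure. Here $W$ is recovered pathwise from the linear equation $dW=dY-\mu\,dt$. For a fixed path, Σ is an invertible affine function of $W(a)$.

Along our sequence, ℓ and ℓ′ converge locally uniformly and ℓ″ converges boundedly and weakly. So the densities converge wherever the limit is positive. Scheffé's lemma gives two facts.

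(a) The law of $(\Sigma,H_1,H_2)$ converges in total variation to that in the power model $\vartheta_0$.

(b) In the power model, the law of $H_1$ given $\Sigma=x$ is continuous in $(\vartheta,x)$ in total variation.

We also need a third.

(c) In the power model, the law $\Pi_\vartheta(\cdot\mid H_2)$ of $H_1$ given $H_2$ is continuous in ϑ in total variation, for each value of $H_2$.

By (b), it is enough to show that the density of Σ given $H_2$ is continuous in ϑ. For (3.7) it is a normal density with continuous parameters. For (3.6) take $a=m$ and fix the spacings. We have $x_m\le x_i\le x_p$, and for $\gamma<-1$ also $x_{m+1}\ge(|\gamma|D_m/\sigma)^{1/|\gamma|}$. Hence (3.6) is at most $Cx_m^{m-1}e^{-x_p/2}\le Cx_m^{m-1}e^{-x_m/2}$, locally uniformly in ϑ. Its integral over $x_m$ is positive, and continuous in ϑ by dominated convergence. This proves (c).

*The distant part is not needed.* Put
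$$d_{n,p}:=\inf_\Pi E\big\|\mathcal L(H_1\mid H_2,H_3)-\Pi(\cdot\mid H_2)\big\|,$$
where the kernel Π may depend on $F_n$. We claim that
$$\lim_{p\to\infty}\limsup_{n\to\infty}d_{n,p}=0. \tag{3.8}$$

First let $\gamma_0\ge-1/2$. In the power model $\vartheta_0$, the part $H_2$ determines, for $m\le j\le p$,
$$Q(\Gamma_j)-Q(\Sigma),\qquad\text{respectively}\qquad j^{-1-\gamma_0}W(j)-m^{-1-\gamma_0}\Sigma.$$
If $\gamma_0>-1/2$, the errors $Q(\Gamma_j)-Q(j)$ and $j^{-1-\gamma_0}W(j)$ tend to zero in probability. If $\gamma_0=-1/2$, they equal $(\Gamma_j-j)/\sqrt j$, up to $O(j^{-1/2})$ in $L^1$, and $W(j)/\sqrt j$. Along powers of two their correlations decay geometrically, so their averages tend to zero. In either case Σ has an estimator based on $H_2$ that is consistent as $p\to\infty$. Insert it in the law of $H_1$ given Σ. Then (a), (b) and conditional independence give (3.8).

Now let $\gamma_0<-1/2$, so that $\theta\le\theta_+<1/2$. In the sample, the law of $H_3$ given $\Gamma_1,\dots,\Gamma_p$ depends only on
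$$y:=Q(\Gamma_p)=Q(\Sigma)+\sum_{m\le i<p}D_i.$$
It is the law of the first gaps of a Poisson process on $(0,\infty)$ with intensity $\nu(y+\cdot)$, where $\nu\circ Q=e^{-\ell}$. Changing $y$ to $y'$ costs a squared Hellinger distance of at most
$$\int_0^\infty\big(\sqrt{\nu(y+z)}-\sqrt{\nu(y'+z)}\big)^2dz\le\frac{(y-y')^2}4\int_{Q^{-1}(y\wedge y')}^\infty\ell'^2e^{-2\ell}dt.$$
The last integrand is at most $Ct^{2\theta_+-2}$ for $t\ge1$. Take $y':=y-Q(\Sigma)+Q(m)$, a function of $H_2$. Then $y-y'=O_P(1)$, and the lower limit of integration tends to infinity in probability with $p$. So the cost tends to zero.

In the Gaussian model, $W(p)-\Sigma G(p)/G(m)$ is a function of $H_2$, where $G=e^{-\ell}$. Adding a multiple of $G$ to $W$ does not change $dY$. By the Cameron–Martin formula, generating $H_3$ from this value instead of $W(p)$ costs a divergence of at most
$$\Sigma^2\int_p^k\big(G'/G(m)\big)^2\le C\Sigma^2p^{2\theta_+-1}.$$
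In both models the replacement makes $H_1$ and $H_3$ independent given $H_2$. This proves (3.8). Since $d_{n,p}$ is non-increasing in $p$, a subsequence argument shows that (3.8) also holds with $\sup_Fd_{n,p}$ in place of $d_{n,p}$.

*The randomization.* Choose integers $q\to\infty$ with $4q\le k$ and $\varepsilon_n\log q\to0$. Fit the power model to the two sums of spacings, or the two increments of $Y$, over $[q,2q)$ and $[2q,4q)$. For the sample this is Pickands' method. By (2.1) the error is $O_P(q^{-1/2}+\varepsilon_n)$ for γ, and $\log q$ times that for $\log\sigma$. So the resulting estimator $\hat\vartheta$ tends to $\vartheta_0$ in probability.

Draw $H_1$ from $\Pi_{\hat\vartheta}(\cdot\mid H_2)$. By (a) and (c), this law differs from $\mathcal L(H_1\mid H_2)$ by $o(1)$ in mean. The latter differs from $\mathcal L(H_1\mid H_2,H_3)$ by at most $2d_{n,p}$ in mean. Let $n\to\infty$ and then $p\to\infty$. ∎

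PROOF OF THEOREM 3.1. Combine Lemmas 3.3 and 3.4, letting first $n\to\infty$ and then $m\to\infty$. ∎

### 3.b. *Noise depending on γ only*

For $\psi\in L^2[1,k]$, extended by zero, put $\Psi(t):=\int_t^\infty\psi(v)\,dv/v$ for $t>0$. In $\mathcal G_n^0$ the noise in $\int\psi\,dY$ is $\int\{\psi-(1+\gamma)\Psi\}dW$. Partial integration gives $\int\psi\Psi=\frac12\int\Psi^2$, so
$$\operatorname{Var}\int\psi\,dY=\int\psi^2+\gamma(1+\gamma)\int\Psi^2. \tag{3.9}$$
The noise is thus white for $\gamma=-1$ and for $\gamma=0$. The second fact is classical, cf. Jeulin and Yor (1990).

THEOREM 3.5. *Suppose that $-1/2\notin I$. For the class (1.2), the experiments $\mathcal S_n$ and $\mathcal G_n^0$ are asymptotically equivalent if and only if (1.4) holds.*

REMARK. The obstruction is not a lack of smoothness. The information in the two experiments differs only slightly on each dyadic range of ranks, but there are about $\log k$ such ranges.

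PROOF. By Theorem 3.1 we may replace $\mathcal S_n$ by $\mathcal G_n$. Sufficiency is Lemma 3.2(ii) with $\delta=0$ and $\varphi=(\theta-1-\gamma)W/t$.

Suppose the integral in (1.4) exceeds $c>0$ along a subsequence. For $j\ge0$ with $2^{j+1}\le k$ put $B_j:=B(\log(n2^{-j}))$. This is the smallest value of the envelope for $t\in[2^j,2^{j+1}]$. By monotonicity $\sum B_j^2\ge c/\log2-o(1)$. The indices with $B_j<2^{-j/4}$ contribute at most $\sum\min(\varepsilon_n^2,2^{-j/2})=o(1)$. So we can select indices for which
$$B_j\ge2^{-j/4},\qquad\sum B_j^2\to c.$$
From now on $j$ runs through these. The smallest of them tends to infinity.

Fix $\gamma\in I$. Take a smooth $\psi\ne0$ supported in $[5/4,7/4]$ with $\int\psi=\int\psi/t=0$, scaled so that (3.9) equals one. Take a smooth $\chi$ with values in $[0,1]$, supported in $(1,2)$ and equal to one on $[5/4,7/4]$. Define $\ell_0$ by $\ell_0(1)=0$ and $\ell_0'=-\theta_0/t$, where
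$$\theta_0(t):=1+\gamma+\tfrac12\operatorname{sgn}(2\gamma+1)\sum_jB_j\chi(2^{-j}t).$$
Let $\theta_j$ be the constant value of $\theta_0$ on $2^j[5/4,7/4]$. Put $\psi_j(t):=2^{-j/2}\psi(2^{-j}t)$, define $\Psi_j$ accordingly, and let
$$w_j(t):=\int_0^t(\psi_j-\theta_j\Psi_j),\qquad\varphi_j:=w_j'-\theta_jw_j/t.$$
By the two conditions on ψ, all these functions are supported in $2^j[5/4,7/4]$. Partial integration and (3.9) give
$$v_j:=\int w_j'^2=\int\psi_j\varphi_j=1+(b+o(1))B_j,\qquad b:=\tfrac12|2\gamma+1|\int\Psi^2>0.$$

Consider the distributions with $\ell=\ell_0+\sum\tau_j\varphi_j$ and $|\tau_j|\le2^{j/8}$. On the $j$th range, τ changes θ and $t\theta'$ by $O(2^{-3j/8})=o(B_j)$. So these distributions belong to $\mathcal F$. Call an estimator $\hat\tau$ successful if
$$\sum B_j(\hat\tau_j-\tau_j)^2\le\sum B_jv_j^{-2}. \tag{3.10}$$

In $\mathcal G_n^0$ the estimators $v_j^{-1}\int\psi_j(dY-\ell_0\,dt)$ are independent $N(\tau_j,v_j^{-2})$. By Lyapunov's theorem they succeed with probability tending to $1/2$, whatever τ is.

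In $\mathcal G_n$ we may replace θ by $\theta_0$ in the noise, by Lemma 3.2(ii) and $\sum2^{-3j/4}\to0$. The data are then a fixed function of $W+\sum\tau_jw_j$. Suppose that this process itself is observed. Give the $\tau_j$ independent centred normal priors with variances $2^{j/8}$; all constraints $|\tau_j|\le2^{j/8}$ then hold with probability tending to one. The posterior is a product of normal laws with variances $(v_j+2^{-j/8})^{-1}$.

A centred normal law gives a centred ellipsoid at least as much mass as any of its translates (Anderson (1955)). So the posterior mean maximizes the probability of success. For it, the left side of (3.10) minus the right side is asymptotically $N(bc,2c)$. Hence the worst-case success probability of any estimator is at most $\Phi(-b\sqrt{c/2})+o(1)$, with Φ the standard normal distribution function. This stays below $1/2$, so the experiments are not asymptotically equivalent. ∎

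For $F\in\mathcal F$ define the tail of a *mirror distribution* $F^*$, up to location, by
$$(V^*)'(s):=e^{-s}/V'(s).$$
Its von Mises function is $-1-g$ and its index is $\gamma^*=-1-\gamma$. The exponential and uniform distributions form such a pair.

COROLLARY 3.6. *If $-1/2\notin I$ and (1.4) holds, then the spacings (1.1) from $F$ and those from $F^*$ are asymptotically equivalent as experiments indexed by $F\in\mathcal F$.*

PROOF. Apply Theorem 3.5 to $I$ and to $-1-I$. By (3.9) the two noise processes have the same symmetric law. The signals in (1.3) are exchanged by $dY\mapsto-dY-\log(n/t)\,dt$. ∎

REMARK. For example, the asymptotic variance $(1+\gamma)^2$ of maximum likelihood for $\gamma>-1/2$ (Drees, Ferreira and de Haan (2004)) becomes an attainable variance $(\gamma^*)^2$ for $\gamma^*<-1/2$. A symmetry about $-1/2$ is already visible in the variance calculations of Segers (2005) for generalized Pickands estimators. The corollary extends it to all procedures based on spacings, and to their bias.

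## 4. Applications

*Hill's estimator and the moment estimator.* Apply the results to $\log X$, with $I=\{0\}$ and a square integrable envelope such as $B(s)=Cs^{-2/3}$. Substitute $u=t/n$. For every intermediate $k$ the log-spacings are then asymptotically equivalent to
$$dY(u)=\log R'(\log(1/u))\,du+n^{-1/2}dW(u),\qquad 1/n\le u\le k/n. \tag{4.1}$$
If $X$ has a positive index, its logarithm is the limit of the signal as $u\downarrow0$. So, for bounded losses, estimating the index from log-spacings is the problem of estimating a boundary value in white noise, with the sample fraction in the role of the bandwidth. One such class contains both slowly varying and power-law bias.

*Normal distribution.* Here $V^2\sim2s$, $V'\sim1/V$, $V''\sim-1/V^3$ and $V'''\sim3/V^5$ (de Haan and Dekkers (1989), Section 4). Hence
$$g(s)\sim-\frac1{2s},\qquad\frac{R''(s)}{R'(s)}\sim-\frac1s,$$
and both functions have bounded derivatives for large $s$. So the exponential regression model holds for every intermediate $k$, with or without logarithms. Its means vary by a relative amount of order at least $1/\log n$ between ranks $k/4$ and $k$, so a model with a common mean breaks down when $k$ reaches the order $(\log n)^2$. The optimal $k$ of de Haan and Dekkers has order $(\log n)^3$. It lies outside that range and inside the range of (4.1).

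*Cauchy distribution.* With $u=e^{-s}$,
$$R'(s)=\frac{2\pi u}{\sin2\pi u},\qquad\frac{R''(s)}{R'(s)}\sim-\frac{4\pi^2}3u^2.$$
The signal in (4.1) is asymptotic to $2\pi^2u^2/3$. Both models hold at the optimal $k$, which has order $n^{4/5}$, and at all the larger intermediate values used for estimating the bias.

*Lognormal distribution.* For the untransformed observations $g(s)\sim(2s)^{-1/2}$, so
$$\int_{\log(n/k)}^{\log n}g^2(s)\,ds\sim\frac12\log\frac{\log n}{\log(n/k)}.$$
The exponential regression model for the spacings holds if and only if $\log k=o(\log n)$. For $k$ of order $n^a$ with $0<a<1$ it fails, while Theorem 3.1 still applies.

## References

T.W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

J. Beirlant, G. Dierckx, Y. Goegebeur and G. Matthys (1999). Tail index estimation and an exponential regression model. *Extremes* **2**, 177–200.

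J. Beirlant, G. Dierckx, A. Guillou and C. Stărică (2002). On exponential representations of log-spacings of extreme order statistics. *Extremes* **5**, 157–180.

L.D. Brown and M.G. Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* **24**, 2384–2398.

A. Carpentier and A.K.H. Kim (2014). Adaptive confidence intervals for the tail coefficient in a wide second order class of Pareto models. *Electron. J. Statist.* **8**, 2066–2110.

A. Carpentier and A.K.H. Kim (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* **25**, 1133–1144.

A.V. Carter (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708–730.

H. Drees (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29**, 266–294.

H. Drees, A. Ferreira and L. de Haan (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* **14**, 1179–1201.

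M. Falk (1995). LAN of extreme order statistics. *Ann. Inst. Statist. Math.* **47**, 693–717.

A. Feuerverger and P. Hall (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* **27**, 760–781.

I. Grama and M. Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111**, 167–214.

L. de Haan and A.L.M. Dekkers (1989). Optimal choice of sample fraction in extreme-value estimation. Report BS-R8927, Centre for Mathematics and Computer Science, Amsterdam.

T. Jeulin and M. Yor (1990). Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités* **XXIV**, 227–265.

M. Nussbaum (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

R. Ramer (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15**, 166–187.

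R.-D. Reiss (1989). *Approximate Distributions of Order Statistics.* Springer, New York.

Y. Sasaki and Y. Wang (2024). On uniform confidence intervals for the tail index and the extreme quantile. *J. Econometrics*; arXiv:2210.05074.

J. Segers (2005). Generalized Pickands estimators for the extreme value index. *J. Statist. Plann. Inference* **128**, 381–396.

Z. Zhou (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
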